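\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noadjust]{cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\intr}{\mathrm{int}}

\begin{document}

\title{Periodic Coverage MPC: A Short Analysis\\ and a Corrected Convergence Statement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Eberhard, K\"ohler, H\"usser, Zeilinger and Carron proposed a tracker-planner model predictive control (MPC) scheme for covering a periodic density with constrained nonlinear agents. Their main theorem asserts recursive feasibility, safety, partition updates in finite time, and convergence to an optimal periodic configuration. We give a short, self-contained proof of the first three assertions for Lipschitz dynamics, compact constraints, a local stabilizability condition, a feasible start at rest, and horizons above an explicit threshold. The proof uses one estimate for the shifted tracker solution and the pigeonhole principle, and it bounds the time between updates uniformly. The fourth assertion is false as stated, even for two agents with affine dynamics and convex planning problems. In its place, assuming finitely many locally optimal configurations, we prove a necessary and sufficient condition for the references and the closed loop to converge to one of them. Convergence can fail only through a degenerate contact between agents or a tie between optimal configurations, and examples show that both failures occur.
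\end{abstract}

\section{Introduction}
\emph{Coverage control} asks a team of robots to spread over a region so that places of high demand have a robot nearby. When the demand is periodic in time, the team should settle on periodic trajectories, and it must reach them without collisions and within the limits of its dynamics.

Eberhard et al.~\cite{source} approach this task with two layers. A slow planner improves the reference of each agent inside its Voronoi cells, and a fast MPC follows that reference. The cells are redrawn only when all trackers pass a feasibility test. The guarantees of the scheme are collected in \cite[Thm.~2]{source}, which is the subject of this paper.

\subsubsection*{Related Work}
Alternating between Voronoi partitions and optimal positions goes back to Lloyd~\cite{lloyd} and, for mobile sensors, to Cort\'es et al.~\cite{cortes}. MPC versions were developed in \cite{carron,rickenbach}, and the update test of \cite{source} descends from \cite{rickenbach}. Tightened Voronoi cells were used for collision avoidance in \cite{zhou}. Later work on time-varying or predictive coverage \cite{bao,keene,zhu} concerns other controllers, and we know of no second proof of the theorem.

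The proof in \cite{source} imports a tracking theorem \cite{koehler}, a geometric lemma \cite{rickenbach} and a descent theorem \cite{cortes}. It joins them through four propositions, two of which are proved in appendices.

Several ideas used below are known. The geometric decay of optimal tail costs is standard in MPC without terminal conditions \cite{tuna,gruene,boccia,koehler}. Absorbing a change of reference by a Lipschitz bound is the idea behind the coupling constraint of \cite{source}. Our treatment of accumulation points follows the classical theory of descent methods \cite{zangwill,meyer} and of point-to-set maps \cite{hogan}. For a frozen partition, the planner is essentially the ball-proximal method, whose finite termination is studied under convexity-type hypotheses in \cite{brox,brox2}.

\subsubsection*{Contributions}
We prove Parts I--III of \cite[Thm.~2]{source} without invoking any of these results. Two observations shorten the argument.

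First, the trajectory examined by the update test already certifies the decrease of the tracking cost. One estimate therefore covers ordinary steps, changes of reference, changes of partition, and the success of the test. It replaces Theorem~1 and Propositions~2--4 of \cite{source}, including both appendices.

Second, while the partition is frozen, the planner can return close to an earlier reference only if it stopped moving one step after that reference. By the pigeonhole principle, updates then occur at bounded intervals. This needs no finiteness assumption on the optimal configurations.

We do not prove Part IV as stated, because it is false (Section~\ref{sec:rails}). Under the assumptions of \cite{source}, with optimality understood locally, we determine exactly when the references and the closed loop converge to an optimal configuration. Section~\ref{sec:discussion} compares our horizon threshold and initialization with those of \cite{source}.

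\subsubsection*{Outline}
Sections~\ref{sec:problem} and~\ref{sec:optimal} set up the coverage problem. Section~\ref{sec:mpc} describes the scheme and proves the theorem. Section~\ref{sec:discussion} relates it to the original statement, Section~\ref{sec:examples} gives the counterexamples, and Section~\ref{sec:conclusion} concludes.

\subsubsection*{Notation}
We write $\|x\|_Q^2=x^\top Qx$, $\B_a$ for the closed Euclidean ball of radius $a$ about the origin, and $\ominus$ for the Pontryagin difference. For a fixed $\epsilon>0$, let $\mathbb S^{\intr}=\mathbb S\ominus\B_\epsilon$. Periodic sequences are indexed by absolute time, so the shift operations of \cite{source} are not needed. The Euclidean norm of the stacked vector $(s_i(t),\dots,s_i(t'))$ is $\|s_i\|_{[t,t']}$. For a tuple $s=(s_i)_i$ of periodic sequences, $|s|=\max_{i,t}\|s_i(t)\|$.

\section{Problem Formulation}\label{sec:problem}
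This section recalls the setting of \cite{source}.

\subsection{Dynamics and Constraints}
Agents $i=1,\dots,M$ move in a convex set $\A\subset\mathbb R^d$ according to
\[
x_i(t+1)=f_i(x_i(t),u_i(t)),\qquad p_i(t)=C_ix_i(t).
\]
Each agent fits in a ball of radius $R_{\max}$ about its position $p_i$. The closed loop must satisfy, for all $t$, all $i$ and all $j\ne i$,
\begin{equation}\label{eq:safety}
\begin{gathered}
x_i(t)\in\X_i,\qquad u_i(t)\in\U_i,\\
\|p_i(t)-p_j(t)\|\ge 2R_{\max}.
\end{gathered}
\end{equation}

\begin{assumption}\label{as:basic}
The sets $\A$, $\X_i$, $\U_i$ are compact, each $f_i$ is known and Lipschitz with constant $\mathcal L_{f_i}$, and the states are measured exactly.
\end{assumption}

Put $b=R_{\max}+\epsilon$. Let $\cT_i$ be the set of $T$-periodic trajectories $r_i=(x_i^r,u_i^r)$ of agent $i$ with values in $\X_i^{\intr}\times\U_i^{\intr}$ and with positions $p_i^r=C_ix_i^r$ in $\A\ominus\B_b$. A \emph{configuration} is a tuple $r\in\prod_i\cT_i$ with
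\begin{equation}\label{eq:separation}
\|p_i^r(t)-p_j^r(t)\|\ge 2b\qquad\text{for all }t\text{ and }i\ne j .
\end{equation}
The set $\cC$ of configurations is a compact subset of a finite-dimensional space.

\subsection{Coverage Control}
The density $\phi(q,t)\ge0$ is integrable in $q$ and $T$-periodic in $t$. A configuration $g$ generates the Voronoi cells
\[
\W_i(g,t)=\{q\in\A:\|q-p_i^g(t)\|\le\|q-p_j^g(t)\|\ \forall j\}.
\]
We always describe a partition sequence by its generator $g$. The cost of references $s$ on this partition is $H(s,g)=\sum_iH_i(s_i,g)$, where
\[
H_i(s_i,g)=\sum_{t=0}^{T-1}\int_{\W_i(g,t)}\|q-p_i^s(t)\|^2\phi(q,t)\,dq .
\]

\section{Optimal Periodic Coverage}\label{sec:optimal}
Given $g\in\cC$, agent $i$ plans in the set
\[
\cF_i(g)=\{s_i\in\cT_i: p_i^s(t)\in\W_i(g,t)\ominus\B_b\ \forall t\}.
\]
Let $\cF(g)=\prod_i\cF_i(g)$. Each cell is the intersection of $\A$ with half-spaces. Hence $s_i\in\cT_i$ belongs to $\cF_i(g)$ exactly when, at all times and for all $j\ne i$,
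\begin{equation}\label{eq:halfspace}
\Big\langle p_i^s-\frac{p_i^g+p_j^g}{2},\ \frac{p_i^g-p_j^g}{\|p_i^g-p_j^g\|}\Big\rangle\ge b .
\end{equation}

\begin{definition}\label{def:optimal}
A configuration $r$ is an \emph{optimal periodic configuration} if it is a local minimizer of $H(\cdot,r)$ on $\cF(r)$.
\end{definition}

Definition~1 of \cite{source} speaks simply of minimizers, while the proof and discussion there refer to local ones. We adopt the local reading. Section~\ref{sec:local} shows why, and the counterexample of Section~\ref{sec:rails} applies to both readings.

The next lemma collects standard facts (cf.~\cite{cortes,rickenbach}).

\begin{lemma}\label{lem:voronoi}
Let Assumption~\ref{as:basic} hold. For $g,s\in\cC$,
\[
g\in\cF(g)\subseteq\cC,\qquad H(s,s)\le H(s,g).
\]
Moreover, $\cF$ has a closed graph and $H$ is continuous on $\cC\times\cC$.
\end{lemma}
\begin{proof}
For $s=g$, the left side of \eqref{eq:halfspace} is $\|p_i^g-p_j^g\|/2\ge b$. Adding \eqref{eq:halfspace} for $(i,j)$ and $(j,i)$ shows that every element of $\cF(g)$ satisfies \eqref{eq:separation}. The cost inequality holds because $H(s,s)$ charges each point to a nearest agent. The graph is closed because \eqref{eq:halfspace} is continuous in $(s,g)$. Continuity of $H$ follows from dominated convergence, since bisectors have measure zero.
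\end{proof}

\begin{assumption}\label{as:finite}
There are finitely many optimal periodic configurations.
\end{assumption}

Two further notions are needed, for the convergence statement only.

\begin{definition}\label{def:regular}
A configuration $g$ is \emph{regular} if every $s\in\cF(g)$ sufficiently near $g$ satisfies $\operatorname{dist}(s,\cF(g'))\to0$ as $g'\to g$ in $\cC$. An ordered pair $(r,s)$ of distinct optimal periodic configurations is a \emph{tie} if $s\in\cF(r)$ and $H(r,r)=H(s,r)=H(s,s)$.
\end{definition}

If all inequalities \eqref{eq:separation} are strict at $g$, then $g$ is regular, because \eqref{eq:halfspace} holds for all pairs $(s,g')$ near $(g,g)$. Thus irregularity requires the safety balls of two agents to touch.

\section{Periodic Coverage MPC}\label{sec:mpc}
We now state Algorithm~2 of \cite{source} in this notation and analyze it.

\subsection{Control Architecture}
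Fix $K\ge1$ and put $t_n=nK$. \emph{Round} $n$ consists of the times $t_n\le t<t_{n+1}$. During it, the agents track references $r^n$ inside the cells generated by $g^n$. They start at steady states whose constant trajectories form a configuration $r^0\in\cC$. In round $0$ they rest while the initial plan is computed, so time $0$ in \cite{source} is our time $K$.

\begin{algorithm}[H]
\caption{Periodic Coverage MPC \cite{source}}\label{alg:main}
For $n=0,1,2,\dots$:
\begin{enumerate}
\item If $n=0$ or all agents pass the test \eqref{eq:test}, set $g^n=r^n$ and call the round and its reference \emph{accepted}. Otherwise set $g^n=g^{n-1}$.
\item Each agent computes $r_i^{n+1}$ from \eqref{eq:planner}.
\item At each time of the round, each agent solves \eqref{eq:tracker} with $(r_i^n,g^n)$ and horizon $N_i$, and applies the first input.
\end{enumerate}
\end{algorithm}

\subsection{Nonlinear Tracking MPC}
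The states allowed to the tracker at time $t$ form the set
\[
\cZ_i(g,t)=\{x\in\X_i: C_ix\in\W_i(g,t)\ominus\B_{R_{\max}}\}.
\]
For a prediction $(x_k,u_k)_k$ made at time $t$ and weights $Q_i,R_i\succ0$, write
\[
e_k=\|x_k-x_i^r(t+k)\|_{Q_i}^2,\quad
\ell_k=e_k+\|u_k-u_i^r(t+k)\|_{R_i}^2 .
\]
The tracking problem with horizon $h$ is
\begin{equation}\label{eq:tracker}
\begin{aligned}
&V_i^h(x,t,r_i,g)=\min\ \sum_{k=0}^{h-1}\ell_k\\
&\quad\text{s.t. } x_0=x,\quad x_{k+1}=f_i(x_k,u_k),\\
&\quad\phantom{\text{s.t. }} x_k\in\cZ_i(g,t+k),\quad u_k\in\U_i,\quad 0\le k<h,
\end{aligned}
\end{equation}
with value $+\infty$ if it is infeasible. We denote by $V_i(t)$ the value of the problem that agent $i$ solves at time $t$.

\begin{assumption}\label{as:stab}
There are $\gamma_i,c_i>0$ such that, for all $h\ge1$, $g\in\cC$, $r_i\in\cF_i(g)$ and $t$, every $x$ with $\|x-x_i^r(t)\|_{Q_i}^2\le c_i$ satisfies
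\[
V_i^h(x,t,r_i,g)\le\gamma_i\|x-x_i^r(t)\|_{Q_i}^2 .
\]
\end{assumption}

This is \cite[Assumption~3]{source}, restricted to periodic references. Taking $h=1$ shows that $\gamma_i\ge1$ and that, for $r_i\in\cF_i(g)$,
\begin{equation}\label{eq:tube}
\|x-x_i^r(t)\|_{Q_i}^2\le c_i\quad\Longrightarrow\quad x\in\cZ_i(g,t).
\end{equation}

Fix any $V_{\max,i}>0$ and $\alpha_i\in(0,1)$, and set
\begin{gather*}
\bar\gamma_i=\max\Big\{\gamma_i,\frac{V_{\max,i}}{c_i}\Big\},\qquad
\theta_i=1-\frac{\alpha_i}{\bar\gamma_i},\\
\kappa_i=\mathcal L_{f_i}^2\,\lambda_{\max}(Q_i)/\lambda_{\min}(Q_i).
\end{gather*}
We require $N_i\ge2$ and
\begin{equation}\label{eq:horizon}
\kappa_i\bar\gamma_i\,(1-1/\bar\gamma_i)^{N_i-1}\le1-\alpha_i ,
\end{equation}
which holds for all sufficiently long horizons.

Consider an optimal solution of \eqref{eq:tracker} with $h=N_i$. Its last input affects only its own stage cost, so it equals the reference input. Append $u_{N_i}=u_i^r(t+N_i)$ and define $x_{N_i},x_{N_i+1}$ by the dynamics. The states $x_1,\dots,x_{N_i+1}$ and inputs $u_1,\dots,u_{N_i}$ form the \emph{candidate} of \cite[Eq.~(26)]{source}.

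\begin{proposition}\label{prop:tracker}
Let Assumptions~\ref{as:basic} and~\ref{as:stab} and condition \eqref{eq:horizon} hold. Suppose that $g\in\cC$, $r_i\in\cF_i(g)$ and $V:=V_i^{N_i}(x,t,r_i,g)\le V_{\max,i}$. Then the candidate is feasible for \eqref{eq:tracker} at time $t+1$ with the same $(r_i,g)$, and
\begin{equation}\label{eq:candidate}
\sum_{k=1}^{N_i}\ell_k\le V-\alpha_i\ell_0\le\theta_iV .
\end{equation}
Moreover, $e_k\le(1+\kappa_i)V$ for $1\le k\le N_i+1$.
\end{proposition}
\begin{proof}
Drop the index $i$. For $k<N$, the tail $S_k=\sum_{j=k}^{N-1}\ell_j$ is the optimal value from $x_k$ with horizon $N-k$. If $e_k\le c$, then $S_k\le\gamma e_k$. Otherwise $S_k\le V_{\max}\le\bar\gamma c\le\bar\gamma e_k$. In both cases $S_k\le\bar\gamma e_k\le\bar\gamma\ell_k$, and so
\[
S_{k+1}=S_k-\ell_k\le(1-1/\bar\gamma)S_k .
\]
Applying the reference input multiplies the error $e_k$ by at most $\kappa$. With $e_{N-1}\le S_{N-1}$ and \eqref{eq:horizon}, this gives
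\begin{align*}
\ell_N=e_N&\le\kappa(1-1/\bar\gamma)^{N-1}V\\
&\le(1-\alpha)V/\bar\gamma\le(1-\alpha)\min\{c,\ell_0\}.
\end{align*}
By \eqref{eq:tube}, the state $x_N$ is allowed, so the candidate is feasible. Its cost is $V-\ell_0+\ell_N\le V-\alpha\ell_0\le\theta V$. Finally, $e_k\le V$ for $k\le N$, and $e_{N+1}\le\kappa e_N$.
\end{proof}

\subsection{Periodic Coverage Planner}
On the compact set $\X_i\times\U_i$, the $N_i$-stage tracking cost is Lipschitz in the stacked reference. Let $L_i>0$ be a Lipschitz constant. In round $n$, agent $i$ takes $r_i^{n+1}$ to be a minimizer of
\begin{subequations}\label{eq:planner}
\begin{align}
&\min_{s_i\in\cF_i(g^n)}H_i(s_i,g^n)\quad\text{subject to}\\
&\theta_i^KV_i(t_n)+L_i\|s_i-r_i^n\|_{[t_{n+1},t_{n+1}+N_i]}\le V_{\max,i}.\label{eq:coupling}
\end{align}
\end{subequations}
If $r_i^n$ is itself a minimizer, the agent keeps it.

Whenever $V_i(t_n)\le V_{\max,i}$ for all $i$, the coupling constraints \eqref{eq:coupling} admit every $s$ with
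\begin{equation}\label{eq:delta}
|s-r^n|\le\delta:=\min_i\frac{(1-\theta_i^K)V_{\max,i}}{L_i\sqrt{N_i+1}} .
\end{equation}
The radius $\delta$ is positive and independent of $n$.

\subsection{Partition Update Verification}
At the start of round $n\ge1$, agent $i$ takes the candidate built from its solution at time $t=t_n-1$. It passes the test if this candidate respects the cells of the new references:
\begin{equation}\label{eq:test}
x_k\in\cZ_i(r^n,t+k),\qquad k=1,\dots,N_i+1 .
\end{equation}

\subsection{Theoretical Analysis}
The following theorem contains Parts I--III of \cite[Thm.~2]{source} and the corrected Part IV.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:basic} and~\ref{as:stab} hold, let the horizons $N_i\ge2$ satisfy \eqref{eq:horizon}, and start Algorithm~\ref{alg:main} at rest in $r^0\in\cC$. Then:

\textit{I)} (Recursive feasibility) Every optimization problem in the algorithm has a solution.

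\textit{II)} (Safety) The closed loop satisfies \eqref{eq:safety}.

\textit{III)} (Partition updates) There is a number $\tau$, independent of $r^0$, such that any $\tau$ consecutive rounds include an accepted one.

\textit{IV)} (Convergence) Let $\Omega$ be the set of accumulation points of the accepted references. Every regular point of $\Omega$ is an optimal periodic configuration. If Assumption~\ref{as:finite} also holds, then there is an optimal periodic configuration $\bar r$ with
\[
r^n\to\bar r\quad\text{and}\quad (x_i(t),u_i(t))-\bar r_i(t)\to0\ \text{ for all }i
\]
if and only if
\begin{itemize}
\item[(a)] every irregular point of $\Omega$ is optimal, and
\item[(b)] no two points of $\Omega$ form a tie.
\end{itemize}
\end{theorem}

\begin{proof}
\textit{I)} We show by induction that
\begin{equation}\label{eq:invariant}
g^n\in\cC,\quad r^n\in\cF(g^n),\quad V_i(t_n)\le V_{\max,i}\ \ \forall i .
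\end{equation}
For $n=0$ this follows from Lemma~\ref{lem:voronoi} and $V_i(0)=0$. Assume it for $n$. By Proposition~\ref{prop:tracker}, the trackers are feasible throughout round $n$, and $V_i$ contracts by $\theta_i$ at each step within the round. The planner is feasible because it admits $r_i^n$. All minima are attained by compactness.

Since $r^{n+1}\in\cF(g^n)$, Lemma~\ref{lem:voronoi} gives $r^{n+1}\in\cC$ and $r^{n+1}\in\cF(r^{n+1})$. The first two claims in \eqref{eq:invariant} therefore hold for $n+1$, whether or not that round is accepted.

Likewise, the candidate built at time $t_{n+1}-1$ is feasible for $g^{n+1}$ in both cases: by \eqref{eq:test} if the round is accepted, and by Proposition~\ref{prop:tracker} if it is not. Its cost relative to $r_i^n$ is at most $\theta_i^KV_i(t_n)$. Changing the reference gives
\begin{equation}\label{eq:recursion}
V_i(t_{n+1})\le\theta_i^KV_i(t_n)+L_i\|r_i^{n+1}-r_i^n\|_{[t_{n+1},t_{n+1}+N_i]},
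\end{equation}
which is at most $V_{\max,i}$ by \eqref{eq:coupling}.

\textit{II)} In round $n$, the trackers enforce $u_i(t)\in\U_i$ and $x_i(t)\in\cZ_i(g^n,t)\subseteq\X_i$. The balls of radius $R_{\max}$ about two agents thus lie on opposite sides of a bisector, so their centers are at least $2R_{\max}$ apart.

\textit{III)} Summing over the agents and using \eqref{eq:delta}, we have
\begin{equation}\label{eq:step}
H(r^{n+1},g^n)\le H(s,g^n)\ \text{ if } s\in\cF(g^n),\ |s-r^n|\le\delta .
\end{equation}
Also $H(r^{n+1},g^n)<H(r^n,g^n)$ unless $r^{n+1}=r^n$, because an agent moves only when it gains. These facts imply, for $l<m$,
\begin{equation}\label{eq:return}
\left.\begin{gathered}g^l=\dots=g^{m-1}\\ |r^m-r^l|\le\delta\end{gathered}\right\}
\ \Longrightarrow\ r^{l+1}=\dots=r^m .
\end{equation}
Indeed, let $g$ be the common generator. Then $r^m\in\cF(g)$ may be used as $s$ in round $l$, so
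\[
H(r^{l+1},g)\le H(r^m,g)\le\dots\le H(r^{l+1},g).
\]
Equality holds throughout, and \eqref{eq:return} follows.

Cover $\cC$ by $P$ sets of diameter at most $\delta$. Choose an integer $\nu\ge2$ with $(1+\kappa_i)\theta_i^{\nu-2}V_{\max,i}\le c_i$ for all $i$, and let $\tau=P\nu$. Suppose that none of the rounds $n+1,\dots,n+\tau$ is accepted. Two of the $P+1$ references $r^n,r^{n+\nu},\dots,r^{n+P\nu}$ lie in the same set, say $r^l$ and $r^m$ with $m\ge l+\nu$. By \eqref{eq:return}, references and cells are constant in rounds $l+1,\dots,m$.

Proposition~\ref{prop:tracker} now gives $V_i(t_m-1)\le\theta_i^{\nu-2}V_{\max,i}$. By its last assertion, the candidates tested in round $m$ have $e_k\le c_i$ relative to $r^{m-1}=r^m$. Since $r^m\in\cF(r^m)$, implication \eqref{eq:tube} shows that they pass \eqref{eq:test}. So round $m$ is accepted, a contradiction.

\textit{IV)} Let $a^0,a^1,\dots$ be the accepted references in order. Each $a^k$ is the generator until $a^{k+1}$ is accepted. Hence $a^{k+1}\in\cF(a^k)$, and the planner never increases $H(\cdot,a^k)$ in between. By Lemma~\ref{lem:voronoi} and \eqref{eq:step},
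\begin{equation}\label{eq:descent}
H(a^{k+1},a^{k+1})\le H(a^{k+1},a^k)\le H(s,a^k)
\end{equation}
for all $s\in\cF(a^k)$ with $|s-a^k|\le\delta$. Taking $s=a^k$ shows that $H(a^k,a^k)$ and $H(a^{k+1},a^k)$ decrease to a common limit $E\ge0$. In particular, $H(r,r)=E$ for all $r\in\Omega$.

Let $r\in\Omega$ be regular, and let $s\in\cF(r)$ be near $r$, with $|s-r|<\delta$. Along a subsequence with $a^k\to r$, choose $s^k\in\cF(a^k)$ with $s^k\to s$. Inserting $s^k$ in \eqref{eq:descent} and passing to the limit gives $H(r,r)=E\le H(s,r)$. Thus $r$ is optimal.

If $r^n$ converges to an optimal $\bar r$, then $\Omega=\{\bar r\}$, so (a) and (b) hold. Conversely, assume (a), (b) and Assumption~\ref{as:finite}. All points of $\Omega$ are then optimal, so $\Omega$ is finite. Any accumulation point $(r,s)$ of the pairs $(a^k,a^{k+1})$ satisfies $s\in\cF(r)$ and
\[
H(r,r)=H(s,r)=H(s,s)=E .
\]
By (b), $r=s$, and therefore $|a^{k+1}-a^k|\to0$. The sequence $a^k$ approaches the finite set $\Omega$ with steps tending to zero, so it converges to one point $\bar r\in\Omega$.

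Once $|a^{k+1}-a^k|\le\delta$, implication \eqref{eq:return} shows that every reference after $a^k$ and up to $a^{k+1}$ equals $a^{k+1}$. Hence $r^n\to\bar r$. The last term in \eqref{eq:recursion} then tends to zero, and $\theta_i^K<1$ gives $V_i(t_n)\to0$. Within each round, $V_i(t)\le V_i(t_n)$, and $V_i(t)$ bounds the first stage cost. Thus $(x_i(t),u_i(t))-\bar r_i(t)\to0$.
\end{proof}

\section{Discussion}\label{sec:discussion}
We compare Theorem~\ref{thm:main} with the original statement.

\subsection{Horizon and Initialization}
Theorem~2 of \cite{source} assumes $N_i>\max\{N_{0,i},N_i^\star\}$. Here $N_{0,i}$ is a threshold whose existence is asserted in \cite[Thm.~1]{source}, with a pointer to \cite{koehler} for its value, and $N_i>N_i^\star$ means
\[
\kappa_i\bar\gamma_i(1-1/\bar\gamma_i)^{N_i}<1-\alpha_i/\bar\gamma_i .
\]
Condition \eqref{eq:horizon} implies this inequality. By Proposition~\ref{prop:tracker} and its proof, it also implies the conclusions of \cite[Thm.~1]{source}. It is therefore an explicit admissible choice of $N_{0,i}$, and one that makes the second threshold redundant.

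We do not claim that this choice is as small as the numerical value in \cite{koehler}. Nor do we rely on $N_i^\star$: its derivation in \cite[App.~A]{source} replaces $\ell_0$ by the larger quantity $V$ in a term whose coefficient is negative.

The requirement $r^0\in\cC$ includes a distance of at least $b$ from the boundary of $\A$. This is implicit in \cite{source}, whose proof uses the initial steady state as a feasible point of the planner. Some such margin is necessary, since the tracker of an agent on the boundary is infeasible at once.

\subsection{Convergence}
Part IV of \cite[Thm.~2]{source} claims convergence without (a) and (b). Its proof appeals to \cite[Prop.~3.3]{cortes}, which concerns a continuous iteration map. The planner need not define such a map, because its feasible set can jump in the limit and its minimizer need not be unique. Conditions (a) and (b) correspond to these two possibilities.

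By Theorem~\ref{thm:main}, the original conclusion holds, with local optimality, whenever there are no ties and all accumulation points are regular. Regularity is automatic if the accepted references keep some fixed extra clearance in \eqref{eq:separation}.

\section{Counterexamples}\label{sec:examples}
The examples below show that neither condition in Part IV can be dropped, and that global optimality cannot be expected.

\subsection{Common Setup}
Take $T=1$, $\A=[-6,6]^2$ and $R_{\max}=\epsilon=1/2$, so $b=1$. Each state coordinate is constrained to $[-7,7]$, the position consists of the first two coordinates, and $Q_i,R_i$ are identity matrices. We specify $\U_i^{\intr}\subset\mathbb R$ and let $\U_i$ be its closed $\epsilon$-neighborhood.

In each example $f_i$ depends only on the input. Applying the reference inputs then removes the tracking error in one step. Assumption~\ref{as:stab} therefore holds with $\gamma_i=2$ and $c_i=\epsilon^2$, also for the nonperiodic references allowed in \cite{source}. For the same reason the tracker always applies the reference input, so $x_i(t+1)$ is the reference state in use at time $t$.

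\subsection{Two Agents That Never Pass}\label{sec:rails}
Let $M=2$, $\U_i^{\intr}=[-1,1]$, and
\[
f_1(x,u)=(u,1),\qquad f_2(x,u)=-(u,1).
\]
The agents run on parallel rails at distance $2b$, and a configuration is a pair $(u_1,u_2)\in[-1,1]^2$. Let $\phi$ be the indicator function of the two unit discs centered at $\pm(1,4)$. For $q$ in the upper disc,
\[
\|q-p_2\|^2-\|q-p_1\|^2\ge4q_2-(q_1-u_1)^2\ge12-9>0 .
\]
So the upper disc always lies in the cell of agent~1, and by symmetry the lower disc lies in that of agent~2. For every partition,
\[
H_i=\pi(u_i-1)^2+\text{const}.
\]

Put $\sigma=u_1+u_2$ and $D=\|p_1-p_2\|=\sqrt{\sigma^2+4}$. By \eqref{eq:halfspace}, a configuration $(u_1',u_2')$ is feasible for the cells of $(u_1,u_2)$ exactly when
\begin{equation}\label{eq:rails}
D/2+(u_i'-u_i)\,\sigma/D\ge1,\qquad i=1,2 .
\end{equation}
The planning problems are thus convex. If $\sigma\ne0$, then $D>2$ and \eqref{eq:rails} permits all small changes. If $\sigma=0$, it permits all changes. Hence $(1,1)$ is the only optimal periodic configuration, in both the local and the global sense, and Assumptions~\ref{as:basic}--\ref{as:stab} hold.

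Adding the two inequalities \eqref{eq:rails} gives
\[
\sigma\sigma'\ge2D-4,\qquad\sigma'=u_1'+u_2' .
\]
So $\sigma<0$ forces $\sigma'<0$. Starting from $(-1,-1)$, every reference and every closed-loop configuration has $\sigma<0$, while the optimum has $\sigma=2$. Part IV of \cite[Thm.~2]{source} therefore fails, for every choice of $K$ and $V_{\max,i}$ and however long the horizon. There are no ties here, so the condition that fails is (a).

\subsection{Oscillation Between Ties}
Let $M=2$, $\phi\equiv1$, $0<\eta<1$, $\U_i^{\intr}=[-2\eta,2\eta]$, and
\[
f_i(x,u)=\big(3(-1)^i+|u|-\eta,\ 0,\ u\big).
\]
The inequalities \eqref{eq:halfspace} are always strict, so every configuration is regular. Put $z_i=|u_i|-\eta$. The centroid of cell $i$ has first coordinate $3(-1)^i+(z_1+z_2)/4$. The local minimizers of $H_i$ are therefore the two inputs with $z_i'=(z_1+z_2)/4$, and both are global. Exactly four configurations are optimal, namely those with $u_i=\pm\eta$.

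The constants $L_i$, and hence $\delta$, can be chosen independently of $\eta$. For small $\eta$, the diameter of $\cC$ is below $\delta$, so the coupling constraint excludes nothing. Start from $z_1=z_2=\eta$. In each accepted round the planner halves $z_i$, which strictly lowers the cost, and it may choose either sign for $u_i$. If it alternates the sign, the third state coordinate accumulates at both $\eta$ and $-\eta$. Here (a) holds, (b) fails, and the closed loop does not converge.

\subsection{Local Versus Global Optimality}\label{sec:local}
Let $M=1$, $\phi\equiv1$, $f_1(x,u)=(u,0)$ and $\U_1^{\intr}=\{0,2\}$, and choose $V_{\max,1}<L_1$. Both configurations are regular and there is no tie. The only global minimizer is $u=0$, but \eqref{eq:coupling} keeps an agent that starts at $u=2$ there forever.

\section{Conclusion}\label{sec:conclusion}
Under Assumptions~\ref{as:basic} and~\ref{as:stab}, with a feasible start at rest and horizons satisfying \eqref{eq:horizon}, the feasibility, safety and update guarantees of periodic coverage MPC follow from one candidate estimate and a pigeonhole argument. Finiteness of the set of optimal configurations does not by itself give convergence. Given finiteness, conditions (a) and (b) of Theorem~\ref{thm:main} are necessary and sufficient for the references and the closed loop to converge to a locally optimal configuration.

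\end{document}
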